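\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\N}{\mathcal N}
\newcommand{\Loss}{\mathcal L}
\newcommand{\wA}{\widehat A}
\newcommand{\st}{\mathfrak s}
\newcommand{\Dmax}{\Delta_{\max}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\KL}[2]{\mathrm{KL}\left(#1\,\|\,#2\right)}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
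\DeclareMathOperator{\MI}{MI}

\title{Worst-case gain of the optimal approximation error approach\\ in Bayesian inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a surrogate replaces the forward map of a Bayesian inverse problem, the model error is commonly absorbed into a Gaussian noise term. The enhanced error approach (EEA) fits this term by matching moments, whereas the recent optimal approximation error (OAE) approach minimises the expected Kullback--Leibler divergence between the true and approximate posteriors. We ask how much the optimisation can gain. Let $r$ be the rank of the surrogate, which is at most the number of measurements. For a Gaussian prior and a linear surrogate, the gain is less than $r/2$ nats for every true forward map and every noise level, and this constant is sharp. For each log-concave prior and linear surrogate, we determine the worst-case gain up to a universal multiple of $r$, through a variational formula for the steepness of the prior potential. It is at most $7r$ for total variation and Besov priors. Over priors of condition number $\kappa$ it reaches $\frac r4\log\kappa+O(r)$, and under hard constraints on the surrogate output it is infinite. If the true forward map is linear as well, the largest gain over all log-concave priors is $\frac r2\log r+O(r)$. The general upper bound also covers nonlinear surrogates and needs no convexity.
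\end{abstract}

\section{Introduction}

Let the data $y\in\R^m$ be related to an unknown $x$ in a separable Banach space $X$ by
\begin{equation}\label{eq:model}
 y=A(x)+\delta\epsilon,
\end{equation}
where $\delta>0$, and where $x\sim\mu_0$ and $\epsilon\sim\N(0,I_m)$ are independent. Denote the posterior by $\mu(\cdot|y)$. The approximation error model \cite{Arridge,KS} works with a cheaper map $\wA$ and the likelihood $\N(\wA(x)+\xi,G^{-1})$. Its posterior is
\[
 \hat\mu(dx|y;\xi,G)\propto\exp\left(-\tfrac12\norm{y-\wA(x)-\xi}_G^2\right)\mu_0(dx).
\]
Here $\xi\in\R^m$, the precision $G$ belongs to the set $\mathcal S(m)$ of symmetric positive definite matrices, and $\norm z_G^2=\ip z{Gz}$.

The classical choice of parameters is the \emph{enhanced error approach} (EEA),
\[
 \xi_*=\E\big(y-\wA(x)\big),\qquad G_*^{-1}=\Gamma_*=\Cov\big(y-\wA(x)\big).
\]
It treats the model error as Gaussian and independent of $x$, although this error is a function of $x$. Schneider and Helin \cite{SH} proposed the \emph{optimal approximation error} (OAE) approach, which instead minimises the expected information loss
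\[
 \Loss(\xi,G)=\E\,\KL{\mu(\cdot|y)}{\hat\mu(\cdot|y;\xi,G)}.
\]
In their two experiments the loss falls from $342$ to $239$ and from $475$ to $454$. The price is an optimisation over $m(m+3)/2$ parameters, in general with a nested Monte Carlo objective.

This raises the question studied here: how large can the \emph{gain}
\[
 \Delta=\Loss(\xi_*,G_*)-\inf_{\xi,G}\Loss(\xi,G)
\]
be? The prior and the surrogate are known before any run of the expensive model, so we are mainly interested in the \emph{worst-case gain}
\[
 \Dmax=\sup\big\{\Delta:\ A\in L^2(\mu_0;\R^m),\ \delta>0\big\}
\]
for fixed $\mu_0$ and $\wA$. Both losses can be arbitrarily large, and it is not evident that $\Dmax$ is ever finite for a continuous prior.

\subsection{Our contribution}

Let $r\le m$ be the rank of $\Cov\wA(x)$, and let $\nu$ be the law of $\wA(x)$ after centring and whitening, a probability measure on $\R^r$. Throughout, $c$ and $C$ denote positive universal constants. We prove the following.
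\begin{itemize}
\item If $\nu$ is Gaussian, then $\Dmax=r/2$ (Theorem~\ref{thm:gauss}). Moment matching is thus within half a nat per measurement of the optimum, however nonlinear $A$ is.
\item If $\nu$ has a density, then $\Dmax\le\st(\nu)+3r$ (Theorem~\ref{thm:upper}). The \emph{stiffness} $\st(\nu)$, given in Definition~\ref{def:stiff}, measures how steep a paraboloid must be to lie above the potential of $\nu$ and pass close to it at a typical point.
\item If $\nu$ is log-concave, then $|\Dmax-\st(\nu)|\le Cr$ (Theorem~\ref{thm:lower}). This is our main result, and it holds for each prior separately.
\item Corollary~\ref{cor:examples} draws three consequences for log-concave priors and linear surrogates. The worst-case gain is finite exactly when the potential of $\nu$ grows at most quadratically. It is at most $7r$ for total variation priors and Besov priors with exponent $p\in[1,2]$. For priors of condition number $\kappa$ it is at most $\frac r4\log\kappa+4r$, and the factor $\frac14$ is sharp.
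\item If $A$ and $\wA$ are both linear, then $\Delta\le\frac r2\log r+Cr$ for every log-concave prior, even one with hard constraints. The leading term is attained by the uniform prior on a ball with $A=2\wA$ (Theorem~\ref{thm:linear}).
\end{itemize}
The upper bounds are independent of $\dim X$ and uniform in $\delta$. They hold against every pair $(\xi,G)$, so they also cover the regularised and empirical estimators of \cite{SH}.

\subsection{Literature overview}

The closest work is \cite{SH}. It shows that EEA minimises an expected divergence between likelihoods and that $\xi_*$ is an optimal mean shift in the linear Gaussian case. The two posterior losses are compared there only numerically. Cvetkovi\'c et al.\ \cite{CLBV} bound the divergence between the EEA posterior and the true posterior, with constants exponential in the prior mean of the misfit. Other corrections update the error model iteratively \cite{CDSS}, retain the cross-covariance of the error and the unknown \cite{KN}, or reweight the likelihood \cite{RULT}. We know of no earlier bound on $\Delta$ that is uniform in $A$ and $\delta$. The comparison is analogous to that of discriminant analysis and logistic regression \cite{Efron}, but concerns misspecification instead of sampling efficiency.

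The OAE objective also occurs in mismatched decoding. Up to sign, its optimum over scalar multiples of $G$ is the generalised mutual information of a nearest neighbour decoder; see \cite{Scarlett}. Lapidoth \cite{Lapidoth} showed that, for Gaussian inputs and independent noise, the achievable rate depends only on the noise power. Zhang \cite{Zhang} evaluated it for Gaussian inputs under nonlinear distortion, and \cite{WZ,PZ} optimise over output processing. Our identity \eqref{eq:gaussPhi} is a matrix version of such Gaussian formulas, and \eqref{eq:gibbs} underlies the primal expressions of that theory. The contribution here is the uniform comparison with moment matching.

Lemma~\ref{lem:resample} borrows from entropic optimal transport, where near-optimal couplings of small entropy are built by coarse-graining and where Minty's parametrisation is a standard tool; see \cite{CPT,EN}. The unspecified constants $C$ come from the slicing theorem of Klartag and Lehec \cite{KL}, which builds on a bound of Guan. Our estimates with numerical constants do not use it.

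\emph{Structure of the paper.} Section~\ref{sec:gain} reduces the problem to $\R^r$ and estimates the performance of EEA. Section~\ref{sec:gauss} settles the Gaussian case. The general upper bound is proved in Section~\ref{sec:upper} and the matching lower bound in Section~\ref{sec:lower}. Section~\ref{sec:linear} treats linear forward maps, and Section~\ref{sec:concl} concludes.

\section{Gain over the enhanced error approach}\label{sec:gain}

We write $h$ for differential entropy and $\MI$ for mutual information, both in nats. Probability spaces are enlarged whenever auxiliary randomness is needed. The following assumption is in force throughout.

\begin{assumption}\label{ass:L2}
The maps $A$ and $\wA$ belong to $L^2(\mu_0;\R^m)$, and $\wA$ is not $\mu_0$-almost surely constant.
\end{assumption}

Square integrability follows from the Lipschitz and sub-Gaussian conditions of \cite[Assumption~1]{SH}. We do not need \cite[Assumption~2]{SH}, which amounts to $r=m$. Write
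\[
 \wA(x)=\E\wA(x)+Ru,\qquad \E u=0,\qquad \Cov u=I_r,
\]
with $R\in\R^{m\times r}$ injective. The law $\nu$ of $u$ is unique up to an orthogonal map. To each pair $(\xi,G)$ we attach
\[
 Q=R^\top GR,\qquad \theta=R^\top G\big(y-\wA(x)-\xi\big),\qquad \Lambda=\Cov\theta.
\]
Every $Q\in\mathcal S(r)$ arises from some $G$. Let $(Q_*,\theta_*)$ correspond to $(\xi_*,G_*)$, and put
\[
 W=(I+Q_*)^{-1}.
\]
For any $Q\in\mathcal S(r)$ and any square-integrable $\theta$ defined jointly with $u$, set
\begin{equation}\label{eq:Phi}
 \Phi(Q,\theta)=\E\left[-\log\int\exp\left(\ip\theta{v-u}-\tfrac12\norm{v-u}_Q^2\right)\nu(dv)\right],
 \qquad \Phi_*=\Phi(Q_*,\theta_*).
\end{equation}
The expression in square brackets is a continuous function $f_Q(u,\theta)$. Maximising the exponent and applying Jensen's inequality give, respectively,
\begin{equation}\label{eq:growth}
 -\tfrac12\norm\theta_{Q^{-1}}^2\le f_Q(u,\theta)\le\ip\theta u+\tfrac12\norm u_Q^2+\tfrac12\tr Q.
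\end{equation}
Hence $\Phi(Q,\theta)$ is finite. It depends continuously on the law of $(u,\theta)$ in the quadratic Wasserstein distance.

\begin{lemma}[Reduction]\label{lem:reduction}
For every $(\xi,G)$ we have $\Loss(\xi,G)=\MI(x;y)-\Phi(Q,\theta)<\infty$. In particular,
\[
 \Delta=\sup_{\xi,G}\Phi(Q,\theta)-\Phi_*.
\]
Moreover,
\begin{equation}\label{eq:moments}
 \E\theta_*=0,\qquad\Cov\theta_*=Q_*,\qquad\E\,\theta\theta_*^\top=Q,\qquad\Lambda\succeq QWQ.
\end{equation}
\end{lemma}

\begin{proof}
Expanding the square in the likelihood around $\wA(x)$ shows that $\log\frac{d\hat\mu}{d\mu_0}(x|y;\xi,G)=f_Q(u,\theta)$. Also $\E\log\frac{d\mu}{d\mu_0}(x|y)=\MI(x;y)$, which is at most $\frac12\log\det(I+\delta^{-2}\Cov A(x))$. Subtraction gives the first claim, as in \cite[Lemma~2.3]{SH}.

Clearly $\E\theta_*=0$, and $\E\,\theta\theta_*^\top=R^\top G\Gamma_*G_*R=Q$. The choice $\theta=\theta_*$ gives $\Cov\theta_*=Q_*$. Finally, $0\preceq\Cov(\theta-QQ_*^{-1}\theta_*)=\Lambda-QQ_*^{-1}Q$ and $Q_*^{-1}\succeq W$.
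\end{proof}

Thus $\Phi$ is the part of the information in the data that the approximate posterior retains. If the EEA model were exact, this information would be
\[
 \mathcal I_*=\MI(u;u+Z),\qquad Z\sim\N(0,Q_*^{-1})\ \text{independent of }(x,y).
\]
The next lemma shows that EEA always retains nearly this much, whatever the dependence between the model error and the unknown.

\begin{lemma}[Information retained by EEA]\label{lem:EEA}
We have
\[
 \mathcal I_*-1.3\,r\le\Phi_*\le\sqrt{r\tr Q_*}+\tr Q_*.
\]
\end{lemma}

\begin{proof}
The upper bound follows from \eqref{eq:growth} and the Cauchy--Schwarz inequality. For the lower bound, insert
\[
 \ip{\theta_*}{v-u}\le\tfrac34\norm{\theta_*}^2_{Q_*^{-1}}+\tfrac13\norm{v-u}_{Q_*}^2
\]
into \eqref{eq:Phi}. This gives $\Phi_*\ge\Phi(Q',0)-\frac34r$ with $Q'=Q_*/3$. The function $f_{Q'}(u,\cdot)$ is concave, and $\sqrt3Z\sim\N(0,Q'^{-1})$ is independent of $u$. Jensen's inequality and Bayes' formula therefore give
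\[
 \Phi(Q',0)\ge\Phi(Q',\sqrt3\,Q'Z)=\MI(u;u+\sqrt3Z)=h(u+\sqrt3Z)-h(Z)-\tfrac r2\log3.
\]
Adding independent noise does not decrease entropy, so the right-hand side is at least $\mathcal I_*-\frac r2\log3$. It remains to note that $\frac34+\frac12\log3<1.3$.
\end{proof}

Our lower bounds on the gain use forward maps of the form
\begin{equation}\label{eq:special}
 A(x)=\wA(x)+R\phi(u),\qquad\text{for which}\qquad Q_*\preceq(\Cov\phi(u))^{-1}
\end{equation}
whenever $\Cov\phi(u)$ is invertible. Indeed, with $J=R(\Cov\phi(u))^{1/2}$ we have $\Gamma_*=JJ^\top+\delta^2I$, and so $J^\top G_*J\preceq I$.

\section{Linear surrogates with Gaussian prior}\label{sec:gauss}

In this section $\nu=\N(0,I_r)$. This is the case if $\mu_0$ is Gaussian and $\wA$ is continuous and affine. The true forward map remains arbitrary.

\begin{theorem}\label{thm:gauss}
If $\nu$ is Gaussian, then for every $A$ and $\delta$,
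\[
 \Delta\le\tr W-\tfrac12\tr W^2<\frac r2.
\]
Furthermore, $\Dmax=r/2$. This value is approached at any fixed noise level by the maps $A=\wA+t(\wA-\E\wA)$ as $t\to\infty$.
\end{theorem}

\begin{proof}
Fix $(\xi,G)$ and let $P=I+Q$. Gaussian integration in \eqref{eq:Phi} yields
\begin{equation}\label{eq:gaussPhi}
 2\Phi(Q,\theta)=r+\log\det P-\E\norm{\theta-u}_{P^{-1}}^2.
\end{equation}
Set $z=W\theta_*$ and $a=\E\ip uz$. By \eqref{eq:moments}, $\E\norm{\theta_*-u}_W^2=r-2a$, and hence $2\Phi_*=2a-\log\det W$. The same identities give $\E\,zz^\top=W-W^2$ and $\E\ip\theta z=\tr(QW)$. Consequently,
\[
 \E\norm{\theta-u}_{P^{-1}}^2\ge2\,\E\ip{\theta-u}z-\E\norm z_P^2=\tr(PW)+\tr(PW^2)-2\tr W-2a.
\]
The unknown correlation $a$ cancels in the difference:
\[
 2\big(\Phi(Q,\theta)-\Phi_*\big)\le\big[r+\log\det(PW)-\tr(PW)\big]+2\tr W-\tr(PW^2).
\]
The bracket is non-positive because $PW$ has positive eigenvalues. Also $\tr(PW^2)\ge\tr W^2$ because $P\succeq I$. This proves the first inequality, and the second follows from $0\prec W\prec I$.

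For sharpness, take $\phi(u)=tu$ in \eqref{eq:special}. Then $Q_*\preceq t^{-2}I$, so $\limsup_{t\to\infty}\Phi_*\le0$ by Lemma~\ref{lem:EEA}. Choose $\xi=0$ and $G=G_0/t$, where $R^\top G_0R=I$. Then $Q\to0$ and $\theta\to u$ in $L^2$, and \eqref{eq:gaussPhi} gives $\Phi(Q,\theta)\to r/2$.
\end{proof}

\begin{remark}
Here $W$ is the EEA posterior covariance of $u$, so the first bound can be evaluated before any optimisation. Only directions that EEA leaves poorly determined contribute appreciably. For scale, the tomography experiment of \cite{SH} has $m=2350$ and a gain of about $0.04$ nats per measurement.
\end{remark}

\section{Upper bound for general priors and surrogates}\label{sec:upper}

We now assume only that $\nu(dv)=e^{-V(v)}dv$ for a Borel function $V:\R^r\to\R\cup\{+\infty\}$. The surrogate may be nonlinear.

\subsection{Stiffness}

\begin{definition}\label{def:stiff}
For $H\in\mathcal S(r)$ let
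\[
 V^H(v)=\sup_{d\in\R^r}\left\{V(v+d)-\tfrac12\norm d_H^2\right\},\qquad\omega(H)=\int(V^H-V)\,d\nu\in[0,\infty].
\]
The \emph{stiffness} of $\nu$ is
\[
 \st(\nu)=\inf_{H\in\mathcal S(r)}\left\{\tfrac14\log\det(I+H)+\omega(H)\right\}.
\]
\end{definition}

Geometrically, $V^H(v)$ is the vertex height of the lowest paraboloid with Hessian $H$ and centre $v$ that lies above $V$. As a supremum of continuous functions of $v$, it is measurable. Any version of $V$ may be used in this section.

\begin{theorem}\label{thm:upper}
For every $A$, $\delta$ and $H\in\mathcal S(r)$,
\[
 \Delta\le\tfrac14\log\det(I+WH)+\omega(H)+3r.
\]
In particular, $\Dmax\le\st(\nu)+3r$.
\end{theorem}

\subsection{Resampling and shifting}

Fix $(\xi,G)$. We bound $\Phi(Q,\theta)$ through the Gibbs variational inequality
\begin{equation}\label{eq:gibbs}
 -\log\int e^\psi\,d\nu\le\KL\pi\nu-\int\psi\,d\pi,
\end{equation}
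valid for every probability measure $\pi$ and every measurable $\psi$ bounded above. The test measure is built in two steps. We first resample $u$ given two noisy observations, at a cost logarithmic in $\Lambda$. We then shift the sample in a direction correlated with $\theta$, which earns a reward of order $\Lambda^{1/2}$. The steepness of $V$ limits the length of the shift.

\begin{lemma}[Resampling]\label{lem:resample}
There is a random vector $w$ with the following property. Let $\nu_w$ be the conditional law of $u$ given $w$, and let $u'$ have conditional law $\nu_w$ given $(u,\theta,w)$. Then $u'\sim\nu$, and
\begin{gather}
 \MI(u;w)\le\mathcal I_*+\tfrac14\log\det(I+W\Lambda)+\tfrac r4\log65,\label{eq:res1}\\
 \E\left[\ip\theta{u-u'}+\norm{u-u'}_Q^2\right]\le\tfrac r2.\label{eq:res2}
\end{gather}
\end{lemma}

\begin{proof}
By \eqref{eq:moments}, $\Lambda$ is invertible. Put $M=(W^{1/2}\Lambda W^{1/2})^{1/2}$ and $F=M^{1/2}W^{-1/2}$, so that
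\[
 FWF^\top=F^{-\top}\Lambda F^{-1}=M.
\]
Let $Z$ be as in the definition of $\mathcal I_*$, and let $Z'\sim\N(0,2I)$ be independent of $(x,y,Z)$. Define
\[
 b=Fu+F^{-\top}(\theta+2Qu),\qquad w=(w_1,w_2)=(u+Z,\ b+Z').
\]
That $u'\sim\nu$ is immediate.

The vector $u_1=u-WQ_*w_1=Wu-WQ_*Z$ has covariance $W$. Moreover, $b$ differs from
\[
 b_1=Fu_1+F^{-\top}\theta+2F^{-\top}Qu_1
\]
by a function of $w_1$. Since $QWQ\preceq\Lambda$, the three summands have covariances at most $M$, $M$ and $4M$. The triangle inequality in $L^2$ gives $\Cov b_1\preceq16M$. As Gaussians maximise entropy for a given covariance,
\[
 \MI(u;w_2|w_1)\le h(w_2|w_1)-h(Z')\le h(b_1+Z')-h(Z')\le\tfrac12\log\det(I+8M).
\]
Now \eqref{eq:res1} follows from the chain rule, the inequality $(1+8t)^2\le65(1+t^2)$ and the identity $\det(I+M^2)=\det(I+W\Lambda)$.

For \eqref{eq:res2}, let a tilde denote subtraction of the conditional mean given $w$. Conditional independence gives $\E\ip\theta{u-u'}=\E\ip{\tilde\theta}{\tilde u}$ and $\E\norm{u-u'}_Q^2=2\E\norm{\tilde u}_Q^2$. Using $\ip pq\le\frac14\norm{p+q}^2$ and the optimality of the conditional mean, we bound their sum by
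\[
 \E\ip{F\tilde u}{F^{-\top}(\tilde\theta+2Q\tilde u)}\le\tfrac14\E\norm{\tilde b}^2\le\tfrac14\E\norm{b-w_2}^2=\tfrac r2.\qedhere
\]
\end{proof}

The next lemma allows the shift to be applied on only part of the space. This will be needed in Section~\ref{sec:linear}.

\begin{lemma}[Shifting]\label{lem:shift}
Let $u'$ be as in Lemma~\ref{lem:resample}. Let $\Omega\subset\R^r$ be a Borel set, let $d_0$ be a square-integrable $\R^r$-valued function of $\theta$, and put $d=\mathbf 1_\Omega(u')d_0$. Suppose that $V(u'+d)-V(u')\le Y$ for an integrable random variable $Y$. Then
\[
 \Phi(Q,\theta)-\Phi_*\le\tfrac14\log\det(I+W\Lambda)+\E\left[Y-\ip\theta d+\norm d_Q^2\right]+2.85\,r+\log2.
\]
If $\Omega=\R^r$, the term $\log2$ can be omitted.
\end{lemma}

\begin{proof}
Let $\pi$ be the conditional law of $u'+d$ given $(u,\theta,w)$. By \eqref{eq:gibbs} and \eqref{eq:res2},
\begin{align*}
 \Phi(Q,\theta)&\le\E\,\KL\pi\nu+\E\left[\ip\theta{u-u'-d}+\tfrac12\norm{u'-u+d}_Q^2\right]\\
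 &\le\E\,\KL\pi\nu+\tfrac r2+\E\left[-\ip\theta d+\norm d_Q^2\right].
\end{align*}
Since $\E\,\KL{\nu_w}\nu=\MI(u;w)$ is finite, $\nu_w$ almost surely has a Lebesgue density $q$. The density of $\pi$ is $q_1+q_2$, where $q_1=(q\mathbf 1_\Omega)(\cdot-d_0)$ and $q_2=q\mathbf 1_{\Omega^c}$. Convexity of $t\log t$ gives
\[
 (q_1+q_2)\log(q_1+q_2)\le q_1\log q_1+q_2\log q_2+(q_1+q_2)\log2,
\]
and the last term is unnecessary if $q_2=0$. Add $(q_1+q_2)V$ to both sides, integrate, and undo the translation in $q_1$. Taking expectations, we get
\[
 \E\,\KL\pi\nu\le\MI(u;w)+\E Y+\log2.
\]
The claim follows from \eqref{eq:res1} and Lemma~\ref{lem:EEA}, because $\frac12+\frac14\log65+1.3<2.85$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We may assume that $\omega(H)<\infty$. Take $\Omega=\R^r$ and
\[
 T=(W^{-1}+H)^{-1},\qquad N=(T^{1/2}\Lambda T^{1/2})^{1/2},\qquad d=\tfrac12T^{1/2}N^{-1}T^{1/2}(\theta-\E\theta).
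\]
Then $\E\,dd^\top=T/4$ and $\E\ip\theta d=\frac12\tr N$. From $T\preceq W$ and \eqref{eq:moments} we get $(T^{1/2}QT^{1/2})^2\preceq N^2$. The square root is operator monotone, so
\[
 \E\norm d_Q^2=\tfrac14\tr(QT)\le\tfrac14\tr N.
\]
The variable $Y=V^H(u')-V(u')+\frac12\norm d_H^2$ is admissible in Lemma~\ref{lem:shift}. Since $T\preceq H^{-1}$, it satisfies $\E Y\le\omega(H)+r/8$. Finally, $W^{-1}\preceq T^{-1}$ and $\log(1+t^2)\le t$ for $t\ge0$, whence
\[
 \log\det(I+W\Lambda)\le\log\det W+\log\det(T^{-1}+\Lambda)\le\log\det(I+WH)+\tr N.
\]
When these estimates are inserted into Lemma~\ref{lem:shift}, the terms in $\tr N$ cancel. The remaining bound does not depend on $(\xi,G)$, and $2.85+\frac18<3$. The last assertion follows from $W\preceq I$.
\end{proof}

\section{Worst-case gain for log-concave priors}\label{sec:lower}

From here on we make the following assumption. It holds whenever $\mu_0$ is log-concave and $\wA$ is continuous and affine.

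\begin{assumption}\label{ass:lc}
The measure $\nu$ is log-concave. Its potential $V$ is chosen convex and lower semi-continuous, and $V_0=\min V$.
\end{assumption}

We use two known facts. By \cite{BM}, every log-concave density $q$ on $\R^r$ satisfies $0\le h(q)+\log\sup q\le r$. In particular,
\begin{equation}\label{eq:entropy}
 V_0\le h(\nu)=\E V(u)\le V_0+r.
\end{equation}
Combined with this, the slicing theorem \cite[Theorem~1.2 and equation~(6)]{KL} gives a universal $L$ such that every log-concave density $q$ on $\R^r$ with covariance $\Sigma$ satisfies
\begin{equation}\label{eq:slicing}
 \sup q\le L^r(\det\Sigma)^{-1/2}.
\end{equation}
It follows that
\[
 D(\nu):=\KL\nu{\N(0,I)}=\tfrac r2\log(2\pi e)-h(\nu)\le Cr.
\]

\subsection{Matching lower bound}

\begin{theorem}\label{thm:lower}
Under Assumption~\ref{ass:lc},
\[
 \st(\nu)-D(\nu)-4r\le\Dmax\le\st(\nu)+3r.
\]
Thus either both $\Dmax$ and $\st(\nu)$ are infinite, or $|\Dmax-\st(\nu)|\le Cr$. The lower bound remains true if $A$ is restricted to Lipschitz functions of $\wA$.
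\end{theorem}

In particular, if $\mu_0$ and $\wA$ meet the hypotheses of \cite{SH}, so do the forward maps that give the lower bound. We build them from slopes of affine minorants of $V$. Two lemmas prepare the construction.

\begin{lemma}\label{lem:minorant}
Let $\ell$ be a random affine function with square-integrable coefficients, possibly dependent on $u$, such that $\ell\le V$ on $\R^r$. For every $Q\in\mathcal S(r)$ and every square-integrable $\zeta$,
\[
 \Phi(Q,\nabla\ell+\zeta)\ge\E\,\ell(u)+\tfrac12\log\det Q-\tfrac r2\log(2\pi)-\tfrac12\E\norm\zeta_{Q^{-1}}^2.
\]
\end{lemma}

\begin{proof}
Use $V(v)\ge\ell(u)+\ip{\nabla\ell}{v-u}$ in \eqref{eq:Phi} and evaluate the resulting Gaussian integral.
\end{proof}

Let $\mathcal C$ be the set of pairs
\[
 (N,g)=\big(\E\,\nabla\ell\,\nabla\ell^\top,\ \E[V(u)-\ell(u)]\big),
\]
where $\ell$ is a random affine minorant of $V$ that takes finitely many values and is coupled to $u$ in any way. Note that $g\ge0$.

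\begin{lemma}[Dual bound on the stiffness]\label{lem:dual}
Let $s=\sup_{(N,g)\in\mathcal C}\{\frac14\log\det(I+N)-g\}$. Then $\st(\nu)\le s+r/2$.
\end{lemma}

\begin{proof}
Assume that $s<\infty$. Choosing between two minorants with an independent coin shows that $\mathcal C$ is convex. The constant minorant $V_0$ gives a point $(0,g_0)\in\mathcal C$. The set
\[
 \mathcal O=\left\{(N,g):\ N=N^\top\succ-I,\ \ g<\tfrac14\log\det(I+N)-s\right\}
\]
is non-empty, open, convex and disjoint from $\mathcal C$. By separation, there are a symmetric matrix $T$ and numbers $a,b$ such that $\frac12\tr(TN)-ag$ is at most $b$ on $\mathcal C$ and exceeds $b$ on $\mathcal O$. Comparing $(0,g_0)$ with $(0,g)$ for very negative $g$ shows that $a>0$, and we normalise $a=1$. Then
\[
 b\le s+\tfrac12\tr(TN)-\tfrac14\log\det(I+N)\qquad\text{for all }N\succ-I.
\]
If $\ip z{Tz}\le0$ for some $z\ne0$, the choice $N=tzz^\top$ with $t\to\infty$ gives a contradiction. Hence $T\succ0$, and $N=(2T)^{-1}-I$ yields
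\begin{equation}\label{eq:b}
 b\le s+\tfrac r4-\tfrac12\tr T+\tfrac14\log\det(2T).
\end{equation}

Write $V=\sup_j\ell_j$ as a countable supremum of affine functions. For $H=T^{-1}$ we have
\[
 V^H(v)=\sup_j\left\{\ell_j(v)+\tfrac12\norm{\nabla\ell_j}_T^2\right\}.
\]
Let $\ell$ be the first of $\ell_1,\dots,\ell_k$ that maximises the expression in braces at $v=u$. The corresponding point of $\mathcal C$ shows that
\[
 \E\Big[\max_{j\le k}\left\{\ell_j(u)+\tfrac12\norm{\nabla\ell_j}_T^2\right\}-V(u)\Big]\le b.
\]
By monotone convergence, $\omega(T^{-1})\le b$. Together with \eqref{eq:b}, this gives
\[
 \st(\nu)\le s+\tfrac r4(1+\log2)+\tfrac14\log\det(I+T)-\tfrac12\tr T\le s+\tfrac r2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The upper bound is Theorem~\ref{thm:upper}. Fix $(N,g)\in\mathcal C$ with minorant $\ell$. By Lemma~\ref{lem:dual}, it suffices to prove that
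\begin{equation}\label{eq:goal}
 \Dmax\ge\tfrac14\log\det(I+N)-g-D(\nu)-3r.
\end{equation}

\textbf{A randomised model error.}
Let $\ell'$ equal $\ell$ or the constant $V_0$ according to an independent fair coin. By \eqref{eq:entropy}, $\E\,\ell'(u)\ge h(\nu)-g-r/2$. Moreover,
\[
 \Cov\nabla\ell'=\tfrac12N-\tfrac14(\E\nabla\ell)(\E\nabla\ell)^\top\succeq\tfrac14N.
\]
With an independent $\zeta\sim\N(0,I)$, set
\[
 Q=(I+\Cov\nabla\ell')^{1/2},\qquad\rho=Q^{-1}(\nabla\ell'+\zeta).
\]
Then $\Cov\rho=I$, $Q\succeq I$ and $Q^2\succeq(I+N)/4$. Lemma~\ref{lem:minorant} gives
\begin{equation}\label{eq:rho}
 \Phi(Q,Q\rho)\ge\tfrac14\log\det(I+N)-g-D(\nu)-\tfrac r2(1+\log2).
\end{equation}

\textbf{Realisation by forward maps.}
There are Lipschitz maps $\phi_k:\R^r\to\R^r$ such that the law of $(u,\phi_k(u))$ converges to that of $(u,\rho)$ in the quadratic Wasserstein distance. To see this, approximate $\rho$ in $L^2$ by a vector $\rho'$ with finitely many values $\rho_j$, and partition $\R^r$ into small cubes. As $\nu$ has no atoms, each cube $S$ splits into pieces of $\nu$-measure $\mathbb P(u\in S,\rho'=\rho_j)$. Assign the value $\rho_j$ to the $j$th piece. The resulting simple function reproduces the law of $(u,\rho')$ up to a distance at most the cube diameter. It can in turn be approximated in $L^2(\nu)$ by Lipschitz maps.

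Use $\phi_k$ in \eqref{eq:special}, with noise level $\delta=1/k$. Since $\Cov\phi_k(u)\to I$, Lemma~\ref{lem:EEA} gives $\limsup_k\Phi_*\le2r$. Now take $\xi=0$ and a fixed $G$ with $R^\top GR=Q$. The associated vectors
\[
 \theta_k=Q\phi_k(u)+k^{-1}R^\top G\epsilon
\]
satisfy $\Phi(Q,\theta_k)\to\Phi(Q,Q\rho)$, by the continuity noted after \eqref{eq:growth}. Thus \eqref{eq:rho} implies \eqref{eq:goal}.
\end{proof}

\subsection{Consequences for common priors}

We say that a prior $\mu_0\propto e^{-U}$ on $\R^n$ has \emph{condition number at most $\kappa$} if $C_0^{-1}\preceq\nabla^2U\preceq\kappa C_0^{-1}$ in the sense of distributions, for some $C_0\in\mathcal S(n)$. Every non-degenerate Gaussian prior has $\kappa=1$.

\begin{corollary}\label{cor:examples}
Let $\mu_0$ be log-concave, and let $\wA$ be continuous and affine.
\begin{itemize}
\item[(i)] We have $\Dmax<\infty$ if and only if $V(v)\le a(1+\norm v^2)$ for some $a>0$ and all $v$. In particular, $\Dmax=\infty$ if the support of $\nu$ is not all of $\R^r$.
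\item[(ii)] If $\mu_0$ is a mixture of Gaussian measures with a common mean, then $\Dmax\le7r$.
\item[(iii)] If $\mu_0$ has condition number at most $\kappa$, then $\Dmax\le\frac r4\log\kappa+4r$. For all $r$ and $\kappa\ge1$ there is such a prior on $\R^r$ with $\Dmax\ge\frac r4\log\kappa-Cr$ for $\wA=I$.
\end{itemize}
\end{corollary}

Part (ii) covers total variation priors, that is, integrable densities proportional to $\exp(-\sum_j\norm{D_jx})$ with linear $D_j$. It also covers Besov priors, whose rescaled coefficients are independent with density proportional to $e^{-|t|^p}$, for $1\le p\le2$. Both are Gaussian mixtures by Bernstein's theorem, since $s\mapsto e^{-s^{p/2}}$ is completely monotone.

\begin{proof}
\emph{(i)} If $V\le a(1+\norm\cdot^2)$, then $V^{4aI}(v)\le a(1+2\norm v^2)$, so $\st(\nu)<\infty$. Conversely, $\st(\nu)<\infty$ implies that $V^H(v)<\infty$ for some $H$ and $v$, which is a quadratic upper bound on $V$. Apply Theorem~\ref{thm:lower}.

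\emph{(ii)} Here $\nu$ is a mixture of centred Gaussians whose covariances average to $I$. Jensen's inequality gives $\E e^{\ip tu}\ge e^{\norm t^2/2}$. If $V(v_0)=V_0$, then convexity gives $V(v)/2\ge V((v+v_0)/2)-V_0/2$, and hence $\int e^{-V/2}\le2^re^{V_0/2}$. In terms of the convex conjugate $V^*$,
\[
 e^{\norm t^2/2}\le\int e^{\ip tv-V(v)}dv\le e^{V^*(2t)/2}\,2^re^{V_0/2}.
\]
Thus $V^*(t)\ge\norm t^2/4-V_0-r\log4$. Conjugating again, we find $V(v)\le\norm v^2+V_0+r\log4$. It follows that $\omega(4I)\le(2+\log4)r$, and so $\st(\nu)\le(\frac14\log5+2+\log4)r<4r$.

\emph{(iii)} After a linear change of variables, $C_0=I$ and $x=(x_1,x_2)$, where $x_1\in\R^r$ is an invertible affine function of $u$. Let $e^{-U_1}$ be the density of $x_1$. The function $e^{-U_1(x_1)+\kappa\norm{x_1}^2/2}$ is an integral over $x_2$ of log-convex functions, and is therefore log-convex. Hence $\nabla^2U_1\preceq\kappa I$. The Brascamp--Lieb inequality \cite{BL} gives $\Cov x\preceq I$ when $\nabla^2U\succeq I$, so after whitening $0\preceq\nabla^2V\preceq\kappa I$.

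Consequently, $V^{2\kappa I}-V\le\norm{\nabla V}^2/(2\kappa)$. Integration by parts gives $\E\norm{\nabla V(u)}^2=\E\tr\nabla^2V(u)\le\kappa r$. There are no boundary terms, as $\nabla V$ is Lipschitz and $e^{-V}$ decays exponentially. We obtain
\[
 \st(\nu)\le\tfrac r4\log(1+2\kappa)+\tfrac r2\le\tfrac r4\log\kappa+r.
\]

For sharpness, let
\[
 U(x)=\tfrac12\sum_{i=1}^r\left[x_i^2+(\kappa-1)(|x_i|-1)_+^2\right].
\]
The coordinates are independent and identically distributed. Their density is at most $1$, so their variance $\sigma^2$ is at least $1/12$. Since $V(v)/\norm v^2\to\kappa\sigma^2/2$ as $\norm v\to\infty$, finiteness of $\omega(H)$ forces $H\succeq\kappa\sigma^2I$. Hence $\st(\nu)\ge\frac r4\log(\kappa/12)$, and Theorem~\ref{thm:lower} applies.
\end{proof}

\section{Linear problems with log-concave prior}\label{sec:linear}

By Corollary~\ref{cor:examples}(i), a uniform prior on an interval permits an arbitrarily large gain from a single measurement. We now show that this requires a nonlinear forward map.

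\begin{theorem}\label{thm:linear}
Let $\mu_0$ be log-concave, and let $A$ and $\wA$ be continuous and affine. Then for every $\delta>0$,
\[
 \Delta\le\tfrac r2\log r+Cr.
\]
Conversely, if $\mu_0$ is uniform on the centred ball of radius $\sqrt{r+2}$ in $\R^r$, $\wA=I$, $A=2I$ and $\delta^2\le1/r$, then $\Delta\ge\frac r2\log r-5r$.
\end{theorem}

Let $\B$ be the Euclidean unit ball, and let $|K|$ denote volume. For an origin-symmetric convex body $K$, put $\sigma_K(t)=\max_{z\in K}\ip tz$ and $K^\circ=\{\sigma_K\le1\}$. We use the Blaschke--Santal\'o inequality \cite{AGM}:
\begin{equation}\label{eq:santalo}
 |K|\,|K^\circ|\le|\B|^2\le(2\pi e/r)^r.
\end{equation}
The following lemma provides a set of fixed probability on which a large family of short shifts is harmless. The averaging argument in its proof is classical; see \cite{Stein}.

\begin{lemma}\label{lem:core}
Under Assumption~\ref{ass:lc}, there are a Borel set $\Omega$ with $\nu(\Omega)\ge1/8$ and an origin-symmetric convex body $K_1\subset2\sqrt r\,\B$ with $|K_1|\ge(4L)^{-r}$ such that
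\[
 V\big(v+z/(4r)\big)\le V(v)+4r\qquad\text{for all }v\in\Omega,\ z\in K_1.
\]
\end{lemma}

\begin{proof}
Let $K_0=\{V\le V_0+4r\}\cap2\sqrt r\,\B$. Markov's inequality and \eqref{eq:entropy} give $\nu(K_0)\ge1/2$, so $|K_0|\ge L^{-r}/2$ by \eqref{eq:slicing}. The function $a\mapsto|K_0\cap(2a-K_0)|$ vanishes outside $K_0$ and has integral $2^{-r}|K_0|^2$. Hence, for some $a\in K_0$, the symmetric body
\[
 K_1=(K_0-a)\cap(a-K_0)
\]
has volume at least $2^{-r}|K_0|\ge(4L)^{-r}$. If $z\in K_1$, then $a\pm z\in K_0$, and so $\norm z\le2\sqrt r$.

Put $\tau=1/(4r)$ and $\Omega=\tau a+(1-\tau)K_0$. By convexity, $\Omega+\tau K_1\subset K_0$, which gives the stated inequality. For $v\in K_0$ we have $V(\tau a+(1-\tau)v)\le V(v)+\tau(V(a)-V_0)\le V(v)+1$. Changing variables, we obtain
\[
 \nu(\Omega)\ge(1-\tau)^re^{-1}\nu(K_0)\ge\frac3{8e}>\frac18.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
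Fix $(\xi,G)$ and define $\beta\ge1$ by $\beta^{4r}=\det(I+r^{-2}W\Lambda)$. Then
\begin{equation}\label{eq:cost}
 \tfrac14\log\det(I+W\Lambda)\le\tfrac r2\log r+r\log\beta.
\end{equation}
We construct a shift whose reward grows linearly in $\beta$.

\textbf{Choice of the shift.}
With $\Omega$ and $K_1$ from Lemma~\ref{lem:core}, set
\[
 T=(W^{-1}+r^{-2}Q)^{-1},\qquad\mathcal E=2\sqrt r\,T^{1/2}\B,\qquad K=K_1\cap\mathcal E.
\]
Choose $z(\theta)\in K$ measurably with $\ip\theta{z(\theta)}=\sigma_K(\theta)$, and take $d_0=z(\theta)/(4r)$ in Lemma~\ref{lem:shift}. Then $Y=4r$ is admissible. Every $z\in\mathcal E$ satisfies $\norm z_Q^2\le4r^3$, so
\begin{equation}\label{eq:linshift}
 \norm d_Q^2\le\frac r4,\qquad\ip\theta d=\frac1{4r}\mathbf 1_\Omega(u')\sigma_K(\theta)\ge0.
\end{equation}

\textbf{Volume of $K$.}
By the Brunn--Minkowski inequality, the even function $a\mapsto|K_1\cap(\mathcal E+a)|$ is log-concave, and hence maximal at $0$. It has integral $|K_1||\mathcal E|$, and it vanishes outside $4\sqrt r\,\B$ because $T\preceq I$. Therefore $|K|\ge(8L)^{-r}(\det T)^{1/2}$.

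Let $N=W^{1/2}QW^{1/2}$. By \eqref{eq:moments}, $N^2\preceq W^{1/2}\Lambda W^{1/2}$. Thus
\[
 \left(\frac{\det W}{\det T}\right)^2=\det(I+r^{-2}N)^2\le2^r\det(I+r^{-4}N^2)\le2^r\beta^{4r}.
\]
It follows that $|K|\ge(c/\beta)^r(\det W)^{1/2}$, and \eqref{eq:santalo} gives $|K^\circ|\le(C\beta/r)^r(\det W)^{-1/2}$.

\textbf{The reward.}
Let $\zeta\sim\N(0,r^2W^{-1})$ be independent of all other variables. Since $A$ and $\wA$ are affine, $\theta+\zeta$ is log-concave. Its covariance $\Lambda+r^2W^{-1}$ has determinant $r^{2r}\beta^{4r}/\det W$. By \eqref{eq:slicing}, for $t>0$,
\[
 \mathbb P\big(\sigma_K(\theta+\zeta)\le t\big)\le\frac{L^r(\det W)^{1/2}}{r^r\beta^{2r}}\,t^r|K^\circ|\le\left(\frac{C_1t}{r^2\beta}\right)^r
\]
with a universal $C_1$. For $t=r^2\beta/(32C_1)$, this probability is at most $1/32$. Moreover, $T\preceq W$ gives $\E\,\sigma_K(\zeta)\le2\sqrt r\,\E\norm\zeta_T\le2r^2$, so $\mathbb P(\sigma_K(\zeta)>64r^2)\le1/32$.

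Since $u'\sim\nu$ and $\sigma_K$ is subadditive, the events $u'\in\Omega$ and $\sigma_K(\theta)\ge t-64r^2$ occur together with probability at least $\frac18-\frac2{32}=\frac1{16}$. By \eqref{eq:linshift},
\[
 \E\ip\theta d\ge\frac{t-64r^2}{64r}=cr\beta-r.
\]
Lemma~\ref{lem:shift} and \eqref{eq:cost} now yield
\[
 \Phi(Q,\theta)-\Phi_*\le\tfrac r2\log r+r(\log\beta-c\beta)+9r\le\tfrac r2\log r+Cr.
\]

\textbf{Sharpness.}
In the stated example we may take $u=x$ and $R=I$. Put $\varrho=\sqrt{r+2}$. Then $\E\norm u=\varrho r/(r+1)$ and $V_0=\log|\varrho\B|\ge0$. By \eqref{eq:special} and Lemma~\ref{lem:EEA}, $\Phi_*\le2r$.

Choose $\xi=0$ and $G=rI$, so that $\theta=ru+r\delta\epsilon$. The affine function $\ell(v)=V_0+r\ip uv-r\varrho\norm u$ is a minorant of $V$ with slope $ru$, and $\E\,\ell(u)=V_0-r^2/(r+1)\ge-r$. Lemma~\ref{lem:minorant} with $\zeta=r\delta\epsilon$ gives
\[
 \Delta\ge-r+\tfrac r2\log\frac r{2\pi}-\tfrac12r^2\delta^2-2r\ge\tfrac r2\log r-5r.\qedhere
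\]
\end{proof}

\section{Conclusions}\label{sec:concl}

For a linear surrogate and a log-concave prior, the largest possible advantage of OAE over EEA is determined, up to a constant per measurement, by the stiffness of the law of the surrogate output. Gaussian, total variation and Besov priors with $p\in[1,2]$ allow only a bounded gain per measurement, uniformly in the true model and the noise level. Steep priors and hard constraints allow more. For linear forward maps the gain per measurement can reach $\frac12\log r+O(1)$, and for nonlinear ones it can be unbounded.

These are worst-case statements, and a gain of order $r$ may still be valuable in a particular application. Outside the Gaussian case we have not determined the best constants in the $O(r)$ terms. When $\nu$ is not log-concave, as may happen for a nonlinear surrogate, we have proved only the upper bound of Theorem~\ref{thm:upper}, and a two-sided description of $\Dmax$ remains open.

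\end{document}
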